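# Exact Conditions on the Error Function for Teaching Layered Networks to Classify

Claude

*Autonomous unpublished manuscript*

## Abstract

Wittner and Denker proved that gradient descent solves every finite, linearly separable task on a network without hidden units, provided the error function is well formed. In particular, its push on a misclassified example must never fade. The push can in fact be allowed to fade, and we determine how fast.

We consider continuously differentiable error functions that are bounded below and push in the right direction. After presenting counter-examples, we give necessary and sufficient conditions for three guarantees in continuous time: solving every finite linearly separable task, driving the error rate to zero on every bounded linearly separable distribution, and keeping the long-run error rate small when nearly all the data are separable with a margin. The first and third results assume finitely many convex or concave pieces.

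The same conditions are exact, with all weights trained, for one hidden layer of leaky rectifiers, for deep linear networks, and for trees of leaky rectifiers of any depth. Here we allow no thresholds above the first layer, and we exclude paths on which the product of the upper weight matrices collapses. Such a collapse cannot occur once the error is below that of the zero network. For finite tasks without hidden units we also find the exact condition under which every step size works.

## The Classification Task

An example is a pair $(\mathbf x,y)$, with $\mathbf x$ in the unit ball of $\mathbb R^d$, $d\ge2$, and $y=\pm1$. Put $\mathbf v:=y\mathbf x$. The training data form a measure $\mu$, either the counting measure on a set of $n$ examples or a probability distribution. The data are *separable* if some unit vector $\mathbf w^*$ satisfies $\mathbf w^*\cdot\mathbf v>0$ almost everywhere. A finite separable set has a margin $\gamma:=\min\mathbf w^*\cdot\mathbf v>0$. A distribution need not have one.

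A *layered network* computes the number

$$f(\mathbf x)=W_L\,\sigma_{L-1}(W_{L-1}\cdots\sigma_1(W_1\mathbf x)),\qquad \sigma_l(z)=\max(z,\alpha_lz),\quad 0\le\alpha_l\le1.\tag{1}$$

The first layer is fully connected, and the rows of $W_1$ are written $\mathbf w_j$. A constant input coordinate can supply its thresholds. Higher connections may be absent, but each hidden unit has at least one incoming and one outgoing connection. Let $\theta$ be the vector of all weights, and let $\rho:=|\theta|$.

We call the network *admissible* if $L=1$, or if all $\alpha_l>0$ and there is a hidden layer $q$ such that

- each unit in hidden layers $1,\dots,q-1$ has exactly one outgoing connection;
- the hidden layers above $q$ are linear, and $W_{q+1},\dots,W_L$ have no absent connections.

Taking $q=1$ covers one leaky hidden layer of any width, and also fully connected linear networks of any depth. Taking $q=L-1$ covers trees of leaky units. We put $\beta:=\prod_l\alpha_l$, with $\beta=1$ when $L=1$.

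The *score* of an example is $s:=yf(\mathbf x)$. The error rate $\operatorname{err}(\theta)$ is the fraction of $\mu$ on which $s\le0$. The solution set $W$ consists of the $\theta$ with error rate zero.

## A Class of Gradient Descent Algorithms

We descend the error function

$$E(\theta)=\int h(s)\,d\mu.\tag{2}$$

Throughout, $h$ is continuously differentiable and bounded below, and we add a constant so that $h\ge0$. We call $\varphi:=-h'$ the *push*. We say that $h$ is *tame* if the line splits into finitely many intervals on each of which $\varphi$ is monotone. If $h$ is tame and $\varphi\ge0$, then $\varphi$ is integrable on $[0,\infty)$ and eventually non-increasing, so $s\varphi(s)\to0$ as $s\to+\infty$.

A *path* is a locally absolutely continuous solution of

$$\theta'(t)=\int\varphi(s)\,\mathbf g\,d\mu\qquad\text{for almost every }t,\tag{3}$$

where $\mathbf g$ is the gradient of $s$ computed by back-propagation. At a kink any slope in $[\alpha_l,1]$ may be used, and convex combinations of the resulting gradients are allowed, as long as the choice is measurable.

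An absolutely continuous function has derivative zero almost everywhere on its zero set, so the chain rule holds along a path for every such choice. Also $\sigma_l(z)=z\sigma_l'(z)$, which gives $\theta\cdot\mathbf g=Ls$. Bounding each layer by its norm as well, we obtain

$$E'=-|\theta'|^2,\qquad(\rho^2)'=2L\int s\varphi(s)\,d\mu,\qquad|s|\le\rho^L,\qquad|\mathbf g|\le\sqrt L\,\rho^{L-1}.\tag{4}$$

The first identity rules out blow-up in finite time, so we take $t\in[0,\infty)$. It also shows that $E$ converges and that $\int_0^\infty|\theta'|^2dt<\infty$.

With hidden units some paths must be excluded, since $\theta=0$ is stationary. Define the *gain* to be the row vector $\mathbf a:=W_L\cdots W_2$, with $\mathbf a=1$ when $L=1$. A path is *live* if $\liminf_{t\to\infty}|\mathbf a|>0$. The following lemma is proved in the section on hidden layers.

**Lemma 1** *Consider a path of an admissible network.*

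*(a) For each unit vector $\mathbf w^*$ and almost every $t$,*
$$|\theta'|\ge|\mathbf a|\int\tau\,\varphi(s)\,\mathbf w^*\cdot\mathbf v\,d\mu$$
*for some function $\tau$ with values in $[\beta,1]$.*

*(b) If the path is live, there is $c>0$ such that $|\mathbf a|\ge c(1+\rho^{L-1})$ for all large $t$.*

*(c) If it is not live, the scores tend uniformly to zero along some sequence of times tending to infinity. Hence $E(\theta(t))\to E(0)$.*

Thus every path is live when $L=1$. In any admissible network, every path that ever has $E<E(0)$ is live.

Wittner and Denker [1] call $h$ *well formed* if it is bounded below, $\varphi\ge0$, and $\varphi$ is bounded away from zero on $(-\infty,0]$. They show that for $L=1$ and a finite separable set, descent then enters $W$. Later work has supplied other sufficient conditions. Sontag and Sussmann [2] treat errors that vanish beyond a target. Soudry et al. [3] treat smooth decreasing errors with small steps. Ji and Telgarsky [4] treat deep linear networks started below $E(0)$, on finite sets, assuming $\varphi>0$ and $h(-\infty)=\infty$. Our aim is to find conditions that are also necessary.

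## Failure When the Push Has the Wrong Sign

We first show that a guarantee for $L=1$ requires

$$\varphi(s)\ge0\ \text{ for all }s,\qquad\varphi(s)>0\ \text{ for all }s\le0.\tag{5}$$

If $\varphi$ has a zero in $(-\infty,0]$, a single example with that score gives a stationary point outside $W$. If $\varphi<0$ throughout $(-\infty,0]$, a single score starting at zero only decreases.

In the remaining case, $\varphi>0$ on $(-\infty,0]$ but $\varphi(s_1)<0$ for some $s_1>0$. The function $s\varphi(s)$ takes all small positive values on $(0,s_1)$. Hence there are an integer $N$ and $s_2\in(0,s_1)$ with

$$Ns_2\varphi(s_2)=\varphi(-1)-s_1\varphi(s_1).$$

Let the vectors $\mathbf v$ be $(-1,1),(s_2,1),\dots,(s_2,N)$ and $(s_1,u)$. At $\mathbf w=(1,0)$ the first coordinate of the gradient vanishes, and a suitable $u>0$ makes the second vanish too. This point is outside $W$, although $(0,1)$ separates the data. Shrinking the data and enlarging $\mathbf w$ by the same factor puts the example in the unit ball. Q.E.D.

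From now on we assume (5).

## Failure on Finite Training Sets

The next two counter-examples use one trap, which works in every layered network. It is modeled on Wittner and Denker's example for unobtainable targets.

Take unit vectors $\mathbf e,\mathbf d$ with $\mathbf e\cdot\mathbf d=1/2$. Positive examples will be positive multiples of $\mathbf e$, and negative examples will be positive multiples of $\mathbf d$. The unit vector $\mathbf e-\mathbf d$ separates them. Put

$$\xi_j:=\mathbf w_j\cdot\mathbf e,\qquad\zeta_j:=\mathbf w_j\cdot\mathbf d,\qquad X:=\sum_ja_j\xi_j,\qquad Y:=\sum_ja_j\zeta_j.$$

Given $X_0>0$, let $\mathcal T$ be the non-empty open set on which all weights above the first layer are positive, $\xi_j/4<\zeta_j<\xi_j$ for all $j$, and $X>X_0$.

On $\mathcal T$ every unit receives positive input from every example. So $f(c\mathbf e)=cX$ and $f(c\mathbf d)=cY>0$ for $c>0$, and every negative example is misclassified. Moreover $X/4<Y<X$, and $-\nabla E=A\nabla X-B\nabla Y$, where

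$$A:=\int_{y=1}|\mathbf x|\,\varphi(|\mathbf x|X)\,d\mu,\qquad B:=\int_{y=-1}|\mathbf x|\,\varphi(-|\mathbf x|Y)\,d\mu.$$

**Lemma 2** *If $A\ge4B$ on $\mathcal T$, then no path leaves $\mathcal T$.*

In $\mathcal T$ we have $\xi_j'=a_j(A-B/2)$ and $\zeta_j'=a_j(A/2-B)$. Therefore $\xi_j$, $\xi_j-\zeta_j$ and $\zeta_j-\xi_j/4$ are non-decreasing. An upper weight $u$ satisfies

$$u'=\sum_j\frac{\partial a_j}{\partial u}\,(A\xi_j-B\zeta_j)\ge0.$$

It follows that $X$ is non-decreasing too, so the path cannot reach the boundary of $\mathcal T$. Q.E.D.

Now suppose that $h$ is tame and that, for some $r,C,S>0$,

$$\varphi(-rs)\le C\varphi(s)\qquad\text{for all }s\ge S.\tag{6}$$

Enlarge $S$ so that $\varphi$ is non-increasing on $[S,\infty)$. Put $c:=\min(1,1/(4r))$ and $X_0:=2S/c$. Use the single negative example $\mathbf d$, and $N\ge8C/c$ positive examples with distinct lengths in $[c/2,c]$. On $\mathcal T$ we have $Y/r\ge cX>2S$, so

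$$B=\varphi(-Y)\le C\varphi(cX),\qquad A\ge\tfrac12Nc\,\varphi(cX)\ge4B.$$

No path starting in $\mathcal T$ ever enters $W$.

Integrating (6) shows that $h$ is bounded. On $\mathcal T$ each positive example contributes at most $h(S)<h(0)$. For large $N$ we therefore also have $E<E(0)$ throughout $\mathcal T$. Q.E.D.

## Failure of Every Bounded Error Function

Now suppose only that $h$ is bounded. It need not be tame. We construct a separable distribution on which descent misclassifies nearly everything forever.

The negative examples are $c\mathbf d$, with Lebesgue measure on $c\in[1/2,1]$. Put $\Delta_i:=h(-2^i)-h(-2^{i-4})$. The series $\sum_i\Delta_i$ telescopes, and it converges because $h$ is bounded. At a point of $\mathcal T$ with $2^{i-1}<X\le2^i$ we have $2^{i-3}<Y<2^i$, so

$$B\le\frac{h(-Y)-h(-Y/2)}{Y}\le2^{3-i}\Delta_i.\tag{7}$$

Choose $b\in(0,1]$ and $m_0>0$ with $\varphi\ge m_0$ on $[0,b]$. Fix $i_0\ge0$ and set $X_0:=2^{i_0}$. For every $i>i_0$, add the positive example $b2^{-i}\mathbf e$ with mass $32\Delta_i/(bm_0)$.

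When $2^{i-1}<X\le2^i$, the $i$-th positive example alone gives $A\ge2^{5-i}\Delta_i\ge4B$. Normalizing $\mu$ preserves this inequality, so Lemma 2 applies. The total positive mass tends to zero as $i_0\to\infty$. Hence the error rate on $\mathcal T$ can be made as close to 1 as we wish.

Alternatively, we can add a heavy positive example at $\mathbf e$ before normalizing. This only increases $A$, and it makes $E<E(0)$ on $\mathcal T$. The error rate is then a smaller positive constant. Q.E.D.

## Properties That Decide Whether Gradient Descent Learns

Consider the following three properties of $h$.

**I.** For every $r>0$, $\ \limsup_{s\to\infty}\varphi(-rs)/\varphi(s)=\infty$. A zero denominator counts as an infinite ratio.

**II.** $h(-s)\to\infty$ as $s\to\infty$.

**III.** $\liminf_{s\to\infty}s\,\varphi(-s)>0$.

A well formed $h$ has property III, and III implies II. Property I is the negation of (6), so II implies I. None of these implications reverses. To see this, take $\varphi(s)=e^{-s}$ for large $s$, and let $\varphi(-s)$ be $1/s$, $1/(s\log s)$ or $1/s^2$ for large $s$.

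**Theorem 1** *Let $h$ be tame and satisfy (5), and fix an admissible network. If $h$ has property I, then on every finite separable set every live path lies in $W$ for all large $t$. If not, there are a finite separable set and a non-empty open set of starting weights, all with $E<E(0)$, from which no path enters $W$.*

**Theorem 2** *Let $h$ satisfy (5), and fix an admissible network. The error rate tends to zero along every live path, for every separable distribution, if and only if $h$ has property II.*

Theorem 2 needs no tameness. Applied to $L=1$ and the uniform distribution on a finite set, it contains the proposition of Wittner and Denker for continuously differentiable $h$. It adds that the path eventually stays in $W$.

Theorem 1 also applies to bounded errors, such as the delta rule $h(s)=\frac12(b-g(s))^2$ with a sigmoid $g$. For $g=\arctan$ and $b=\pi/2$, the push is unimodal, with $\varphi(s)\sim s^{-3}$ and $\varphi(-s)\sim\pi s^{-2}$. So this delta rule, with an unobtainable target, solves every finite separable task. For any $b>\pi/2$ it fails on some finite task. By Theorem 2, even $b=\pi/2$ fails on some separable distribution.

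The negative halves of both theorems were proved in the two preceding sections. For the positive halves, we first show that errors of bounded depth disappear. This step refines the argument of [1].

**Lemma 3** *For separable data and a live path of an admissible network, $\mu\{-M\le s\le0\}\to0$ for every $M>0$.*

Suppose this mass is at least $2\epsilon$ at arbitrarily large times $t_1$. Choose $\gamma>0$ with $\mu\{\mathbf w^*\cdot\mathbf v<\gamma\}\le\epsilon$. Choose $b,m_0>0$ with $\varphi\ge m_0$ on $[-M-b,b]$.

By (4), between times $t_1$ and $t$ no score moves by more than

$$\ell(t):=\sqrt L\int_{t_1}^t\rho^{L-1}|\theta'|.$$

As long as $\ell\le b$, Lemma 1 gives

$$|\theta'|\ge\beta\gamma m_0\epsilon\,|\mathbf a|\ge c_1(1+\rho^{L-1}),$$

where $c_1>0$ is the same for all large $t_1$. Hence $-E'\ge c_1^2$ and $-E'\ge c_1\ell'/\sqrt L$. Since $E\ge0$, the first inequality forces $\ell$ to reach $b$. The second then shows that $E$ falls by at least $c_1b/\sqrt L$ after time $t_1$. This contradicts the convergence of $E$. Q.E.D.

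Theorem 2 now follows. Since $h$ is non-negative and non-increasing,

$$\mu\{s<-M\}\le E(\theta(0))/h(-M)\qquad\text{for all }t.$$

Under property II the right side is small for large $M$, and Lemma 3 disposes of the other errors. Q.E.D.

For bounded $h$ this reasoning breaks down, because a score can go to $-\infty$ at finite cost. We exclude this with two more lemmas. For a finite set with scores $s_1,\dots,s_n$, put

$$P:=\sum_i\varphi(s_i),\qquad Q:=\sum_is_i\varphi(s_i),\qquad m(R):=\min_{[-R,0]}\varphi>0.$$

**Lemma 4** *Let $h$ be tame with property I, and let $\delta>0$. There are arbitrarily large $R$ such that, whenever all $|s_i|\le R$ and some $s_i\le0$,*

$$P\ge m(R)\qquad\text{and}\qquad Q\le2\delta RP.\tag{8}$$

*If $\varphi(-s)$ does not tend to zero as $s\to\infty$, every large $R$ will do.*

We look for $R$ with $n\varphi(\delta R)\le\delta\,m(R)$. If $\varphi(-s)$ does not tend to zero, tameness keeps $m$ bounded away from zero, and every large $R$ qualifies. Otherwise $m(R)=\varphi(-R)$ for large $R$, and property I with $r=1/\delta$ supplies arbitrarily large such $R$.

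The misclassified example gives $P\ge m(R)$. Scores up to $\delta R$ contribute at most $\delta RP$ to $Q$. For large $R$ the push is non-increasing beyond $\delta R$, so the other scores contribute at most $nR\varphi(\delta R)\le\delta RP$. Q.E.D.

The next lemma is the main step. It bounds the error lost per unit of total push, however small the push becomes. Integrating a reciprocal gradient over the levels of a function is an idea from the work of Łojasiewicz and Kurdyka [5]. Here we obtain the bound from the fact that $E$ is a sum, with no analyticity or definability assumption.

**Lemma 5** *Suppose $\varphi$ has $k$ monotone pieces. On any time interval of a path during which $P>0$ and all $|s_i|\le R$,*

$$\int\frac{-E'}{P}\,dt\le2(n+1)^kR.\tag{9}$$

Fix $\lambda>0$. The set $D_\lambda:=\{s\in[-R,R]:\varphi(s)\le\lambda\}$ is a union of at most $k$ disjoint intervals $I_j$. Their images $h(I_j)$ are intervals of total length $\int_{D_\lambda}\varphi$.

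At a time when $P\le\lambda$, every score lies in $D_\lambda$. If $n_j$ of the scores lie in $I_j$, then $E$ lies in the interval $\sum_jn_jh(I_j)$, whose length is at most $n\int_{D_\lambda}\varphi$. There are at most $(n+1)^{k-1}$ possible lists $(n_j)$.

Because $E$ is monotone in time, the amount it loses while inside an interval is at most the length of that interval. Therefore

$$\int_{\{t\,:\,P\le\lambda\}}(-E')\,dt\le(n+1)^k\int_{D_\lambda}\varphi(s)\,ds.$$

Multiply by $\lambda^{-2}$ and integrate over $\lambda>0$. By Tonelli's theorem the left side becomes the left side of (9). The right side becomes $(n+1)^k$ times the length of $\{s\in[-R,R]:\varphi(s)>0\}$. Q.E.D.

We can now prove Theorem 1 by comparing the growth of the weights with the loss of error. Lyu and Li [6] make such a comparison for homogeneous networks that have already separated the data. Lemma 5 lets us make it before separation.

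By Lemma 1, there is $c>0$ such that, for almost all large $t$,

$$|\theta'|\ge c\,(1+\rho^{L-1})\,P.\tag{10}$$

By Lemma 3, no score is zero at large times, so each score eventually keeps one sign. If the theorem fails, there is thus a time $t_0$ after which (10) holds and the path stays outside $W$. Put

$$\delta:=\frac{c^2}{16L^2(n+1)^k},$$

and take $R>2\rho(t_0)^L$ from Lemma 4. As long as $\rho^L\le R$, all scores lie in $[-R,R]$. Then (4), (8) and (10) give

$$(\rho^{2L})'=2L^2\rho^{2L-2}Q\le4L^2\delta R\,\rho^{2L-2}P\le\frac{4L^2\delta R}{c^2}\cdot\frac{-E'}{P}.$$

Integrating from $t_0$ and using (9), we get

$$\rho^{2L}\le R^2/4+R^2/2<R^2.$$

So $\rho^L$ never reaches $R$. But then $P\ge m(R)$ forever, and (10) gives $E'\le-c^2m(R)^2$. This contradicts $E\ge0$. Q.E.D.

## Compromise on Nearly Separable Data

Wittner and Denker suggest that a well formed error function reaches a sensible compromise when the data cannot be separated. A minimal requirement is that a few bad examples should cause few errors, wherever descent starts. Frei, Cao and Gu [7] prove quantitative results on noisy data for convex errors. For our requirement, the exact condition is a push of order at least $1/|s|$ on errors, which is the push of a logarithmic penalty.

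**Theorem 3** *Let $h$ be tame and satisfy (5), and fix an admissible network. Then property III is equivalent to the following guarantee. For all $\gamma,\epsilon\in(0,1)$ there is $\nu>0$ such that, whenever a distribution satisfies $\mu\{\mathbf w^*\cdot\mathbf v\ge\gamma\}\ge1-\nu$ for a unit vector $\mathbf w^*$, every live path satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{err}(\theta(t))\,dt\le\epsilon.$$

Assume III. Shift the origin of time so that $|\mathbf a|$ is bounded away from zero. Let $\langle\cdot\rangle$ denote the average over $\mu$ and over $t\in[0,T]$. Put $s_-:=\max(-s,0)$, and for $M\ge0$ put $\omega(M):=\sup_{s\ge M}s\varphi(s)$. This is finite and tends to zero as $M\to\infty$.

Since $\rho^2\ge0$, (4) gives $\langle s\varphi\rangle\ge-o(1)$ as $T\to\infty$. Hence, for every $M\ge0$,

$$\langle s_-\varphi\rangle\le M\langle\varphi\rangle+\omega(M)+o(1).\tag{11}$$

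Call an example *bad* if $\mathbf w^*\cdot\mathbf v<\gamma$. Lemma 1(a) gives

$$\frac{|\theta'|}{|\mathbf a|}\ge\beta\gamma\int\varphi\,d\mu-2\int_{\rm bad}\varphi\,d\mu.$$

The time average of the left side tends to zero, because $|\theta'|$ is square integrable. For any $N>0$ we have $\varphi(s)\le\Phi(N)+s_-\varphi(s)/N$, where $\Phi(N):=\sup_{s\ge-N}\varphi(s)$ is finite. Using this on the bad examples, together with (11) for $M=0$, we obtain

$$\limsup_{T\to\infty}\langle\varphi\rangle\le\frac2{\beta\gamma}\left(\nu\,\Phi(N)+\frac{\omega(0)}N\right).\tag{12}$$

By III and (5), there is $c_0>0$ with $(1+|s|)\varphi(s)\ge c_0$ for all $s\le0$. So (11) gives

$$c_0\langle\operatorname{err}\rangle\le(1+M)\langle\varphi\rangle+\omega(M)+o(1).$$

Choose $M$ large, then $N$ large, then $\nu$ small. By (12) the upper limit of the right side is at most $c_0\epsilon$. The choice of $\nu$ depends only on $h,\beta,\gamma$ and $\epsilon$.

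Conversely, suppose III fails, and let $\nu\in(0,1)$. Choose $b>0$ with $\varphi(b)>0$, and then $D>b$ with $D\varphi(-D)<\nu b\varphi(b)$. For a unit vector $\mathbf e$, put mass $1-\nu$ on $(\mathbf e,-1)$ and mass $\nu$ on $((b/D)\mathbf e,+1)$. All but mass $\nu$ has margin 1 with respect to $-\mathbf e$.

With $X:=f(\mathbf e)$, the error is

$$E=H(X):=(1-\nu)h(-X)+\nu h(bX/D),$$

and $H'(D)<0$. A path that starts with $X$ slightly above $D$ has $E<H(D)$ forever, so $X$ stays above $D$. It is live by Lemma 1(c), and its error rate is always $1-\nu$. Q.E.D.

Unlike the starting points in Theorem 1, these need not have $E<E(0)$. The necessity of III concerns a guarantee for all live paths.

## Hidden Layers

It remains to prove Lemma 1. Part (a) uses a test direction that goes back to Gori and Tesi [8].

In an admissible network, all routes from a given first-layer unit to the output pass through the same nonlinear units. The block of $\mathbf g$ belonging to $\mathbf w_j$ is therefore $\tau_ja_j\mathbf v$, for some $\tau_j\in[\beta,1]$. If $\mathbf a=0$, (a) is trivial. Otherwise, take the inner product of (3) with the unit vector whose first-layer blocks are $a_j\mathbf w^*/|\mathbf a|$. This gives (a), with $\tau=\sum_j\tau_ja_j^2/|\mathbf a|^2$.

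Homogeneity in the first layer also gives $s=\sum_j\tau_ja_j\,\mathbf w_j\cdot\mathbf v$, so

$$|s|\le|\mathbf a|\,\rho.\tag{13}$$

Parts (b) and (c) are trivial for $L=1$, so let $L\ge2$. We use two conservation laws, found in Du, Hu and Lee [9] and in Arora, Cohen and Hazan [10].

First, at each hidden unit, the squared norm of the incoming weights minus that of the outgoing weights is constant. Indeed, $\sigma_l(z)=z\sigma_l'(z)$ shows that these two groups of weights have equal inner products with their blocks of $\mathbf g$.

Second, for $q<l<L$, the matrix $W_lW_l^{\mathsf T}-W_{l+1}^{\mathsf T}W_{l+1}$ is constant. Indeed, at a linear layer the blocks of $\mathbf g$ satisfy $\mathbf g_lW_l^{\mathsf T}=W_{l+1}^{\mathsf T}\mathbf g_{l+1}$.

We claim that there are $c,\rho_0>0$ such that, along the path,

$$|\mathbf a|\ge c\rho^{L-1}\qquad\text{whenever }\rho\ge\rho_0.\tag{14}$$

If not, there are times at which $\rho\to\infty$ and $\theta/\rho$ converges to a unit vector with zero gain. The conserved quantities are quadratic, so they all vanish at this limit. Consider the network with the limiting weights.

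By the first law all its layers have equal norm, so $W_L\ne0$. By the second, the row vector $\mathbf b:=W_L\cdots W_{q+1}$ satisfies

$$\mathbf b\mathbf b^{\mathsf T}=(W_LW_L^{\mathsf T})^{L-q}>0.$$

Choose a unit of layer $q$ whose entry in $\mathbf b$ is non-zero. It has a non-zero outgoing weight, and hence a non-zero incoming weight. Repeating this step, we descend through non-zero weights to a first-layer unit $j$. The route from $j$ to layer $q$ is unique, so $a_j\ne0$. This contradiction proves (14).

Part (b) follows from (14) and the definition of a live path. If instead $|\mathbf a|\to0$ along a sequence of times, then (14) bounds $\rho$ along that sequence, and (13) gives (c). Q.E.D.

Wittner and Denker doubted that their proposition had an analogue for hidden units. Analogues for particular errors have since been found. Besides [4], Brutzkus et al. [11] treat one leaky layer under the hinge error, with fixed output weights in their main result. Lyu, Li, Wang and Arora [12] train both layers under the logistic error, from small weights and with further conditions on the data. Theorems 1–3 show that, on live paths, all admissible networks make exactly the same demands on the error function.

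Our positive results do not cover saturating hidden units or general fully connected networks with several nonlinear layers. We have also not shown that almost every starting point gives a live path. The traps, on the other hand, work for every network of the form (1).

## Steps of Any Size

For $L=1$ and a finite training set, consider the iteration

$$\mathbf w_+=\mathbf w+\eta\sum_i\varphi(\mathbf w\cdot\mathbf v_i)\,\mathbf v_i.\tag{15}$$

Wu, Bartlett, Telgarsky and Yu [13] and Bao, Sakaue and Takezawa [14] show that arbitrary $\eta$ can be used with classes of convex Lipschitz errors. The latter ask which property of the error is responsible. For reaching $W$, neither convexity nor a Lipschitz bound is needed.

**Theorem 4** *Let $h$ be tame and satisfy (5). The iteration (15) enters $W$ for every finite separable set, every start and every $\eta>0$ if and only if $h$ has property I and $\liminf_{s\to\infty}\varphi(-s)/s=0$.*

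Sufficiency follows the perceptron argument [15], with a comparison vector as in [13]. Put $\delta:=\gamma/16$. Choose $R>2|\mathbf w(0)|$ so that Lemma 4 applies and

$$\eta n\max_{[-R,R]}\varphi\le\delta R.\tag{16}$$

Such an $R$ exists. If $\varphi$ is bounded, every large $R$ satisfies (16). If it is unbounded, every large $R$ serves in Lemma 4, the maximum in (16) is $\varphi(-R)$, and the hypothesis supplies $R$.

Let $\mathbf z:=(3\delta R/\gamma)\mathbf w^*$. When $|\mathbf w|\le R$ and $\mathbf w\notin W$, (8) and (16) give

$$|\mathbf w_+-\mathbf z|^2-|\mathbf w-\mathbf z|^2\le2\eta Q-6\eta\delta RP+\eta^2P^2\le-\eta\delta R\,m(R).$$

By induction, $|\mathbf w|\le|\mathbf w(0)|+2|\mathbf z|<R$ until $W$ is entered. Until then $|\mathbf w-\mathbf z|^2$ falls by at least a fixed amount at each step, so $W$ is entered.

If property I fails, our finite counter-example applies. For $L=1$ the increments of (15) satisfy the same inequalities as the derivatives in Lemma 2.

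Finally, suppose $\varphi(-u)\ge cu$ for all $u\ge u_0$, where $c,u_0>0$. We adapt the oscillation found by Wu, Braverman and Lee [16] for the exponential error. Enlarge $u_0$ so that $cu_0\ge8\sup_{s\ge0}\varphi(s)$. Take $\eta\ge32/c$ and two unit vectors $\mathbf v_i$ with inner product $-1/2$.

Start with scores $-u$ and $x$, where $u\ge u_0$ and $0<x\le4u$. Put $p:=\eta\varphi(-u)$, so that $p\ge32u$ and $\eta\varphi(x)\le p/8$. After one step the scores are

$$-u+p-\tfrac12\eta\varphi(x)\in(0,p]\qquad\text{and}\qquad x+\eta\varphi(x)-\tfrac12p\le-\tfrac14p.$$

This is the same situation with the two examples exchanged, so $W$ is never entered. Q.E.D.

## Multiple Categories

For several categories, Wittner and Denker propose summing $h$ over the differences between the correct output and each other output. Without hidden units, each difference is the inner product of the weights with a vector $(\mathbf u_c-\mathbf u_j)\otimes\mathbf x$. Here $c$ is the correct category and the $\mathbf u_j$ are coordinate vectors. Their error function is therefore of the form (2), with these vectors playing the part of $\mathbf v$.

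Scaling the vectors into the unit ball only rescales the argument of $h$, which preserves every condition we have used. So the positive halves of Theorems 1–4 apply, with separability and margin measured for these vectors. None of the conditions can be weakened for this family of tasks, since it includes the two-category task.

# References

1. B. S. Wittner and J. S. Denker, "Strategies for Teaching Layered Networks Classification Tasks", NIPS, 1987.
2. E. D. Sontag and H. J. Sussmann, "Back Propagation Separates Where Perceptrons Do", *Neural Networks* 4, 1991.
3. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro, "The Implicit Bias of Gradient Descent on Separable Data", *JMLR* 19, 2018.
4. Z. Ji and M. Telgarsky, "Gradient Descent Aligns the Layers of Deep Linear Networks", ICLR, 2019.
5. K. Kurdyka, "On Gradients of Functions Definable in O-minimal Structures", *Annales de l'Institut Fourier* 48, 1998.
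6. K. Lyu and J. Li, "Gradient Descent Maximizes the Margin of Homogeneous Neural Networks", ICLR, 2020.
7. S. Frei, Y. Cao and Q. Gu, "Agnostic Learning of Halfspaces with Gradient Descent via Soft Margins", ICML, 2021.
8. M. Gori and A. Tesi, "On the Problem of Local Minima in Backpropagation", *IEEE Transactions on Pattern Analysis and Machine Intelligence* 14, 1992.
9. S. S. Du, W. Hu and J. D. Lee, "Algorithmic Regularization in Learning Deep Homogeneous Models: Layers Are Automatically Balanced", NeurIPS, 2018.
10. S. Arora, N. Cohen and E. Hazan, "On the Optimization of Deep Networks: Implicit Acceleration by Overparameterization", ICML, 2018.
11. A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz, "SGD Learns Over-parameterized Networks that Provably Generalize on Linearly Separable Data", ICLR, 2018.
12. K. Lyu, Z. Li, R. Wang and S. Arora, "Gradient Descent on Two-layer Nets: Margin Maximization and Simplicity Bias", NeurIPS, 2021.
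13. J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu, "Large Stepsize Gradient Descent for Logistic Loss: Non-Monotonicity of the Loss Improves Optimization Efficiency", COLT, 2024.
14. H. Bao, S. Sakaue and Y. Takezawa, "Any-stepsize Gradient Descent for Separable Data under Fenchel–Young Losses", NeurIPS, 2025.
15. A. B. J. Novikoff, "On Convergence Proofs on Perceptrons", Symposium on the Mathematical Theory of Automata, 1962.
16. J. Wu, V. Braverman and J. D. Lee, "Implicit Bias of Gradient Descent for Logistic Regression at the Edge of Stability", NeurIPS, 2023.
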